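# Workload-dependent resource charges: asymptotically optimal production at every load in a many-product make-to-stock system

Claude

*Autonomous unpublished manuscript*

**Abstract** A divisible resource drives the manufacture of $K$ products which are made to stock. Demands are Poisson, production times are exponential with rates concave in the resource, and holding and backorder costs are linear, with no limit on stock or backorders. Such products need not be indexable. We suppose that they come from finitely many types, each forming at least a fixed fraction of the whole. For large $K$, the optimal average cost is shown to lie within $CK^{-\theta}(K+\Gamma)$ of the value $\Gamma$ of a convex programme in one workload variable. Here $\theta>0$, and the constants are uniform over all loads below capacity. The programme is dual to a version of Whittle's relaxation in which the resource charge varies with the workload held in stock. A stationary rank-based policy achieves the same bound. Under a diminishing returns condition, we determine exactly when the Lagrangian bound, and when the Brownian approximation, is asymptotically correct. Between them lies a critical range of loads in which both fail. For integer resource levels and generic demand rates, the cost in that range is given explicitly.

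**Keywords** Backordering · Dynamic resource allocation · Heavy traffic · Lagrangian relaxation · Make-to-stock policy · Restless bandits

**Mathematics Subject Classification** 60K25 · 90B30 · 90C40

## 1 Introduction

This paper concerns the least inventory cost which a facility can achieve when it shares one resource among many products. Each product has its own stock, and unmet demand is backordered. At every instant a controller decides how to divide the resource and how much of it to leave idle.

Two approximations dominate the study of such systems. The first is the Lagrangian relaxation of Whittle [17], which levies a constant charge $W$ for the resource and treats the products separately. Hodge and Glazebrook [8] develop it for a divisible resource with diminishing returns and obtain index heuristics under a condition of full indexability. They also show that holding costs can destroy indexability, even when stock and backorders are unlimited. For such cases they propose idling heuristics, supported by numerical evidence. The second approximation is the Brownian model of Wein [16], which retains only the total workload held in stock. Veatch and Wein [13] draw on both for a single machine, using indices to choose the product and the Brownian model to decide when to idle. Niño-Mora [12] develops indices for make-to-stock queues with backorders.

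The relaxation is known to be asymptotically exact in many settings. Weber and Weiss [15], Hodge and Glazebrook [9] and Verloop [14] establish this for priority policies under global attractor conditions. Zhang et al. [18] treat fully heterogeneous projects, and Hong et al. [10] obtain a bounded total gap under non-degeneracy and local stability. These results concern finite-state projects with a fixed amount of resource per project. They do not cover backorders which grow as spare capacity shrinks. The Brownian model addresses that situation, but for a fixed number of products. Neither theory says what happens when the number of products is large and the load is high.

We answer this question for finitely many product types, uniformly in the load and with no assumption of indexability or of a global attractor. The appropriate resource charge is a *function* of the workload in stock. Section 2 presents the model, the resulting convex programme and the main theorem. Section 3 shows that no policy does appreciably better than the programme, and Sect. 4 constructs a policy which does almost as well. Section 5 gives necessary and sufficient conditions, under diminishing returns, for each classical approximation to be correct. It also gives an explicit formula for integer resource levels. The exponent in our error bound is small and has not been optimised, and we report no numerical study.

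The separation of a slow total workload from fast individual queues was identified by Gupta and Walton [7] for join-the-shortest-queue routing, in the nondegenerate slowdown regime of Atar [1]. Atar and Gurvich [2] study control in that regime with a fixed number of queues. Multipliers which depend on an exogenous signal are used by Brown and Zhang [6], whereas our workload is itself controlled. In Sect. 4 we use the generator comparison form of Stein's method (see Braverman and Dai [5]). We also follow the standard practice of analysing rank-based dynamics through distribution functions (see Jourdain and Malrieu [11]). We know of no earlier result which identifies the optimal cost of this system uniformly in the load.

## 2 The model

There are $J$ product types, with $n_j\ge\kappa K$ products of type $j$, where $\kappa>0$ is fixed and $\sum_jn_j=K$. We index types by $j$ and products by $k$, and a product inherits the parameters of its type.

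A type $j$ product has inventory level in $\mathbb Z$, Poisson demand of rate $\mu_j$ and cost rate
$$f_j(x)=h_jx^++b_jx^-,\qquad h_j,b_j>0 .$$
Under resource level $a\ge0$ it is produced at exponential rate $\lambda_j(a)$. Each $\lambda_j$ is nonnegative, continuous, nondecreasing and concave, with $\lambda_j(0)<\mu_j<\sup\lambda_j$. An allocation is admissible if $\sum_ka_k\le S$. This is the model of [8] with the limits on stock and backorders removed, as in Example 3 there.

The system starts from $\mathbf X(0)=\mathbf 0$. Under a given policy we write
$$\langle g\rangle=\limsup_{T\to\infty}\frac1T\int_0^TE\,g(\mathbf X(t))\,dt .$$
Let $V^{\rm opt}$ be the infimum of $\langle\sum_kf_k(X_k)\rangle$ over all admissible non-anticipating policies.

**Remark 1** In [8] the levels $a_k$ and $S$ are integers. In that case we interpolate each $\lambda_j$ linearly. Every admissible allocation is then the mean of a random admissible integer allocation with entries $\lfloor a_k\rfloor$ or $\lceil a_k\rceil$. Redrawing it at the epochs of a uniformising Poisson clock reproduces any stationary policy. Our results therefore cover integer levels, with the policy of Sect. 4 randomised in this way.

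Let $r_j(\lambda)$ be the least resource which yields production rate $\lambda$, with $r_j=\infty$ outside the range of $\lambda_j$. This function is convex. Fix a subgradient $m_j>0$ of $r_j$ at $\mu_j$ and put
$$e_j(u)=r_j(\mu_j+u)-r_j(\mu_j)-m_ju\ge0,\qquad s=S-\sum_jn_jr_j(\mu_j).$$
We call $e_j$ the *excess*, since it is the resource lost to diminishing returns. We call $s$ the *spare capacity* and always assume $s>0$.

Write the production rate of product $k$ as $\mu_k+u_k$. The *workload* held in stock is $Y=\sum_km_kX_k$, and its drift is $D=\sum_km_ku_k$. The resource constraint becomes
$$D+\sum_ke_k(u_k)\le s. \tag{1}$$
We use $\mathcal L$ for the generator of $\mathbf X$ under the current rates. Finally, let
$$\sigma^2=2\sum_jn_j\mu_jm_j^2,\qquad \ell=\frac{\sigma^2}{2s},$$
and let $\xi$ be an exponential variable with mean $\ell$.

### 2.1 The Lagrangian relaxation and the workload programme

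A law $\nu$ on $\mathbb Z$ is stationary for a type $j$ product when the production rate in state $x$ is $\mu_j\nu(x+1)/\nu(x)$. Its mean excess is
$$\mathcal E_j(\nu)=\sum_x\nu(x)\,e_j\!\left(\mu_j\frac{\nu(x+1)-\nu(x)}{\nu(x)}\right).$$
A term with $\nu(x)=0$ is zero if $\nu(x+1)=0$ and infinite otherwise. The functional $\mathcal E_j$ is translation invariant and, by Jensen's inequality, convex under mixtures.

For a vector $\boldsymbol\nu=(\nu_1,\dots,\nu_J)$ of laws with finite means, the total cost, workload and excess are
$$\mathcal F(\boldsymbol\nu)=\sum_{j,x}n_jf_j(x)\nu_j(x),\qquad \mathcal M(\boldsymbol\nu)=\sum_{j,x}n_jm_jx\,\nu_j(x),\qquad \mathcal E(\boldsymbol\nu)=\sum_jn_j\mathcal E_j(\nu_j).$$
Define
$$\Phi(y,\varepsilon)=\inf\{\mathcal F(\boldsymbol\nu):\ \mathcal M(\boldsymbol\nu)=y,\ \mathcal E(\boldsymbol\nu)\le\varepsilon\},\qquad V^*(\varepsilon)=\inf_y\Phi(y,\varepsilon).$$
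Then $V^*=V^*(s)$ is the *Lagrangian bound*, obtained by imposing (1) only on average.

Let $h_0=\min_jh_j/m_j$, $b_0=\min_jb_j/m_j$ and $f_0(y)=h_0y^++b_0y^-$. The *Brownian value*, as in [16], is
$$V^{\rm B}=\min_zEf_0(z-\xi)=h_0\ell\log(1+b_0/h_0).$$

The following reasoning motivates our programme. Suppose that excess $\varepsilon(y)$, including idle resource, is allowed at workload $y$. We expect a cost rate $\Phi(Y,\varepsilon(Y))$, with $Y$ resembling a diffusion of variance rate $\sigma^2$ and drift $s-\varepsilon(Y)$. Its stationary density $p$ then satisfies $\varepsilon p/s=p-\ell p'$.

Accordingly, for integrable $q$ put
$$\mathcal Rq(y)=\int_y^\infty\ell^{-1}e^{-(z-y)/\ell}q(z)\,dz .$$
This is the integrable solution of $p-\ell p'=q$. If $q$ is the density of a variable $Z$ independent of $\xi$, then $\mathcal Rq$ is the density of $Z-\xi$.

**Definition 1** (Workload Programme) For $p,q\ge0$ let
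$$I(p,q)=\int_{\{p>0\}}p(y)\,\Phi\!\left(y,\frac{s\,q(y)}{p(y)}\right)dy .$$
We define $\Gamma=\inf_qI(\mathcal Rq,q)$, where the infimum is over probability densities $q$ on $\mathbb R$.

### 2.2 The main result and the importance of a variable charge

Write $V^{\rm rank}$ for the cost of the stationary policy defined in Sect. 4.1.

**Theorem 1** *There is an absolute constant $\theta\in(0,1/4]$ with the following property. Given the $J$ types and $\kappa$, there exist $C$ and $K_0$ such that, for all $K\ge K_0$ and every $s>0$,*
$$\Gamma-CK^{-\theta}(K+\Gamma)\ \le\ V^{\rm opt}\ \le\ V^{\rm rank}\ \le\ \Gamma+CK^{-\theta}(K+\Gamma).$$

Consider the following condition of diminishing returns:

**(DR)** Either some $\lambda_j$ is bounded, or $s\le K$ and some $\lambda_j$ satisfies $\lambda_j(a)=o(a)$ as $a\to\infty$.

The reciprocal family of [8] is bounded, and the power and logarithmic families are $o(a)$. Under (DR), Lemma 1 below shows that $\Gamma$ is at least a constant multiple of $K$. Both $V^{\rm opt}$ and $V^{\rm rank}$ then equal $\Gamma\{1+O(K^{-\theta})\}$.

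To express $\Gamma$ in terms of charges, put $V(y,W)=\inf_{\varepsilon>0}\{\Phi(y,\varepsilon)+W\varepsilon\}$ for $W\ge0$. This is finite and convex in $y$ by Lemma 1, so it equals its biconjugate:
$$V(y,W)=\max_\eta\Big\{\eta y+\sum_jn_j\inf_{\nu:\,\mathcal E_j(\nu)<\infty}\Big[\sum_x\{f_j(x)-\eta m_jx\}\nu(x)+W\mathcal E_j(\nu)\Big]\Big\}.$$
Up to the constant $Wr_j(\mu_j)$, the inner infimum is the single product problem of [8], with charge $W$ and cost rates $h_j-\eta m_j$ and $b_j+\eta m_j$.

**Proposition 1** *We have*
$$\Gamma=\max_{W(\cdot)}\ \operatorname*{ess\,inf}_z\big\{E\,V(z-\xi,W(z-\xi))-sW(z)\big\}, \tag{2}$$
*where the maximum is over measurable functions $W\ge0$ of at most linear growth.*

The proof is in Appendix B. Restricting (2) to constant functions gives the usual Lagrangian dual. Theorem 1 thus says that letting the charge depend on one scalar closes the duality gap to first order at every load.

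## 3 Single product estimates and a lower bound for all policies

From now on $c$ and $C$, with or without subscripts, denote positive constants which depend only on the types and $\kappa$. We write $\asymp$ for equality up to such constants. The natural scales are
$$B_0=K+V^*,\qquad B=B_0+\ell,\qquad L=B/K\ge1 .$$

We set $\delta=K^{-\theta}$. The notation $O^*(z)$ stands for a quantity bounded in modulus by $Cz$ times a fixed power of $1/\delta$. Only finitely many such powers occur, and none depends on $\theta$ or the model. We may therefore fix $\theta$ so small that every term $O^*(K^{-1/4})$ below is at most $\delta^{10}$ for $K\ge K_0$.

We use the densities $\phi_w(y)=\{\pi w\cosh(y/w)\}^{-1}$. They satisfy $|\phi_w'|\le\phi_w/w$, and $|\phi_w^{(i)}|\le Cw^{-i}\phi_w$ for $i\le3$.

### 3.1 Properties of the relaxed problem

Let $\bar e(v)=\sum_jn_j\{e_j(v)+e_j(-v)\}$. This is convex and vanishes at zero. Fix a positive $v_0\le\min(1,\min_j\mu_j/2)$ with $\bar e(2v_0)<\infty$.

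For $0<v\le v_0$, let $\boldsymbol\nu^v$ consist of the stationary laws under rate $\mu_j+v$ in negative states and $\mu_j-v$ elsewhere. These laws are two-sided geometric, and
$$\mathcal E(\boldsymbol\nu^v)\le\bar e(v),\qquad \mathcal F(\boldsymbol\nu^v)\le CK/v. \tag{3}$$

**Lemma 1**

*(a) $\Phi$ is convex, nonincreasing in $\varepsilon$ and finite for $\varepsilon>0$. Moreover $\Phi(y,\varepsilon)\ge f_0(y)$ and $\Phi(y+t,\varepsilon)\le\Phi(y,\varepsilon)+f_0(t)$.*

*(b) There is $c_0\in(0,v_0]$ such that $\bar e(c_0tK/B_0)\le ts$ and $\Phi(0,ts)\le CB_0/t$ for $0<t\le1$.*

*(c) $\max(V^*,V^{\rm B})\le\Gamma\le\min\{V^*+C\sqrt{\ell B},\ V^{\rm B}+C\sqrt{B_0B}\}$. In particular, $K+\Gamma\asymp B$.*

*(d) Under (DR), $V^*\ge cK$.*

*Proof* (a) Convexity and monotonicity follow from the definition. The lower bound holds because $f_0$ is sublinear and $f_0(m_jx)\le f_j(x)$.

To raise $\mathcal M$ by $t>0$, take a type which attains $h_0$ and add to its level an independent nonnegative integer variable of mean $t/(n_jm_j)$. This does not increase $\mathcal E$, and it adds at most $h_0t$ to $\mathcal F$. The case $t<0$ is symmetric. Finiteness now follows from (3).

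(b) Take $\boldsymbol\nu$ with $\mathcal E\le s$ and $\mathcal F\le B_0$. Each $\nu_j$ has absolute first moment at most $CB_0/K$, so $\max_x\nu_j(x)\ge cK/B_0$. Its rate deviation $u$ satisfies
$$Eu^\pm=\mu_j\sum_x\{\nu_j(x+1)-\nu_j(x)\}^\pm\ge\mu_j\max_x\nu_j(x).$$
Jensen's inequality gives $\mathcal E_j(\nu_j)\ge e_j(Eu^+)+e_j(-Eu^-)$. Hence $\bar e(c_0K/B_0)\le s$ for a suitable $c_0$. Convexity gives the first claim, and (3) with (a) gives the second.

(c) The lower bounds follow from $\Phi(y,\varepsilon)\ge V^*(\varepsilon)$ with Jensen's inequality, and from $\Phi\ge f_0$.

For the first upper bound let $w=2\sqrt{\ell B}$ and $t=\ell/w\le1/2$. Any translate $p$ of $\phi_w$ has $p-\ell p'\ge(1-t)p$. Optimising the translate and using convexity, we get
$$\Gamma\le V^*((1-t)s)+Cw\le V^*+2tV^*(s/2)+Cw\le V^*+C\sqrt{\ell B}.$$

For the second let $t=\frac12\sqrt{B_0/B}$. Let $p$ be the density of $Z-\xi/(1-t)$, where $Z$ is independent of $\xi$ and has a density. Then $p-\ell p'\ge tp$, while $\Phi(y,ts)\le f_0(y)+CB_0/t$. Concentrating $Z$ near the best point gives $\Gamma\le V^{\rm B}/(1-t)+CB_0/t$, as required.

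(d) Consider the type named in (DR). If $\nu_j(0)\ge1-t\ge1/2$, the rate $\lambda$ in state $-1$ is at least $\mu_j/(2t)$, and
$$\mathcal E_j(\nu_j)\ge\mu_je_j(\lambda-\mu_j)/(2\lambda).$$
For a small constant $t$, this is infinite in the first case of (DR) and exceeds $1/\kappa\ge s/n_j$ in the second. Hence $\mathcal E\le s$ forces $\nu_j(0)<1-t$. □

The next result shows that a law which is nearly stationary can be made exactly stationary at small cost.

**Lemma 2** *For each $j$ let $(X_j,U_j)$ be an integrable random pair in $\mathbb Z\times\mathbb R$ with $Ee_j(U_j)<\infty$. Define its flux by*
$$Q_j(x)=E[(\mu_j+U_j)\mathbf 1\{X_j=x\}]-\mu_jP(X_j=x+1).$$
*Let $0<v\le v_0$, let $R\ge1/v$ be an integer, and put*
$$\alpha=\sum_j\Big\{P(|X_j|\ge R)+R\sum_{|x|\le2R}|Q_j(x)|\Big\}.$$
*Write $y=\sum_jn_jm_jEX_j$, $\varepsilon=\sum_jn_jEe_j(U_j)$ and $F=\sum_jn_jEf_j(X_j)$. Then*
$$\Phi(y,\varepsilon+C\alpha\bar e(v))\le F+C\alpha K/v .$$

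*Proof* Multiply the law of $(X_j,U_j)$ by $\chi(x)=\min\{1,(2-|x|/R)^+\}$. The resulting measure has flux
$$\chi(x)Q_j(x)+\mu_j\{\chi(x)-\chi(x+1)\}P(X_j=x+1).$$
This vanishes for $|x|>2R$ and has absolute sum at most $C\alpha/R$.

We cancel the flux at each point $x_0$ separately.

- A flux $t>0$ is cancelled by adding the measure $(t/\mu_j)(1-v/\mu_j)^{x-x_0-1}$ on $x>x_0$, with $U=-v$.
- A flux $-t<0$ is cancelled by adding the measure $t(\mu_j+v)^{-1}(1+v/\mu_j)^{x-x_0}$ on $x\le x_0$, with $U=v$.

Each added measure has zero flux away from $x_0$, mass $t/v$, and absolute first moment at most $CRt/v$. Together they have mass at most $C\alpha$ and absolute first moment at most $C\alpha/v$.

Now add multiples of the $\nu_j^v$ so that all types have a common mass $1+\tau$, with $0\le\tau\le C\alpha$. All fluxes vanish. By Jensen's inequality, the normalised laws have $\mathcal E\le\varepsilon+C\alpha\bar e(v)$.

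Let $F'$ and $y'$ be the cost and workload before normalisation, and let $F''=\sum_jn_jE[(1-\chi)f_j(X_j)]$ be the cost removed by $\chi$. Then
$$F'\le F-F''+C\alpha K/v,\qquad f_0(y-y')\le F''+C\alpha K/v .$$
By Lemma 1(a) and $f_0(y)\le F$, the required value of $\Phi$ is at most
$$\frac{F'+f_0(y-y')+\tau f_0(y)}{1+\tau}\le F+C\alpha K/v. \qquad\square$$

Both halves of Theorem 1 use the following smoothing result, whose proof is in Appendix A.

**Lemma 3** *Let $p_0$ be a probability density and let $q_0\ge0$ be integrable. Suppose that $\|\mathcal Rq_0-p_0\|_1\le C\delta^3$ and $I(p_0,q_0)\le CB$. Then there exist $A\in[B/\delta,2B/\delta]$, a smooth probability density $p$ and laws $\boldsymbol\nu(y)$, $y\in\mathbb R$, such that, with $\bar D=\sigma^2p'/(2p)$:*

*(i) $\mathcal E(\boldsymbol\nu(y))\le s-\bar D(y)$ and $s-\bar D(y)\ge c\delta^4s$;*

*(ii) $\int p\,\mathcal F(\boldsymbol\nu)\le I(p_0,q_0)+C\delta B$ and $\int p(y)|y-\mathcal M(\boldsymbol\nu(y))|\,dy\le C\delta B$;*

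*(iii) $c\delta^2\phi_A\le p\le C\delta^{-2}\phi_A$ and $\sum_x|x|\nu_j(y,x)=O^*(L)$, while $p^{(i)}=O^*(B^{-i}p)$ and $\partial_y^i\nu_j=O^*(B^{-i}\nu_j)$ for $i=1,2$;*

*(iv) $\rho\le\nu_j(y,x+1)/\nu_j(y,x)\le1/\rho$, where $\rho=\delta L/(1+\delta L)$.*

*In particular, $\Gamma\le I(p_0,q_0)+C\delta B$.*

### 3.2 The lower bound

**Proposition 2** *For $K\ge K_0$, every admissible policy has cost at least $\Gamma-C\delta B$.*

*Proof* Let the policy have cost $V$. We may assume $V\le\Gamma\le CB$.

The admissible rate vectors form a compact set, so the time-averaged laws of $(\mathbf X,\mathbf u)$ are tight. Let $E$ refer to a limit point. Then (1) holds almost surely, $E\sum_kf_k(X_k)\le V$, and Dynkin's formula gives
$$E\mathcal Lg=0\quad\text{for every bounded }g. \tag{4}$$
Taking $g=\mathbf 1\{X_k>x\}$ shows that each product has zero flux. Summing over $x$ gives $Eu_k=0$, and so $ED=0$. Jensen's inequality and (1) now yield $V\ge V^*$. Since $D\le s$, we also have $E|D|\le2s$.

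If $\ell\le\delta^2B$, the result follows from $V\ge V^*$ and Lemma 1(c). We therefore assume $\ell>\delta^2B$, so that
$$c/L\le s=O^*(1/L).$$
Put $w=\delta B$, $\phi=\phi_w$ and $R=\lceil L/\delta^4\rceil$. Define
$$p_0(y)=E\phi(y-Y),\qquad E_y[\,\cdot\,]=E[\phi(y-Y)\,\cdot\,]/p_0(y).$$
Thus $E_y$ conditions on a noisy observation of the workload.

*Step 1: the conditional laws are nearly stationary.* Let $g:\mathbb Z\to\mathbb R$ be 1-Lipschitz with $|g|\le5R$, and let $i\in\{0,1\}$. Apply (4) to $\phi^{(i)}(y-Y)g(X_k)$. By the product rule, $|E[\phi^{(i)}(y-Y)\mathcal Lg(X_k)]|$ is at most
$$5R\,E|\mathcal L\phi^{(i)}(y-Y)|+E\Big[(2\mu_k+u_k)\sum_\pm|\phi^{(i)}(y-Y\pm m_k)-\phi^{(i)}(y-Y)|\Big].$$
This bound does not involve $g$. By Taylor's formula, its integral over $y$ is at most
$$Cw^{-i}\{R(s/w+K/w^2)+1/w\}=w^{-i}O^*(1/B). \tag{5}$$

Under $E_y$, let $(X_j,U_j)$ be the level and rate deviation of a uniformly chosen type $j$ product. Let $Q_j(y,x)$ and $\alpha(y)$ be as in Lemma 2. The type average of $E_y\mathcal Lg(X_k)$ is $\sum_xQ_j(y,x)\{g(x+1)-g(x)\}$.

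For each $y$, choose $g(0)=0$, with increments $\operatorname{sgn}Q_j(y,x)$ for $|x|\le2R$ and zero elsewhere. Then (5) with $i=0$, together with Markov's inequality, gives
$$\int p_0\alpha\le CL/R+R\,O^*(1/B)\le C\delta^4. \tag{6}$$

*Step 2: the workload equation.* Use (5) with $i=1$ and $g(x)=\max\{-R,\min(x,R)\}$. Here
$$|\mathcal Lg(X_k)-u_k|\le(2\mu_k+u_k)\mathbf 1\{|X_k|\ge R\}.$$
Because the flux under $E$ is zero, the right side has mean at most $C(1+E|X_k|)/R$. Summing over $k$, we find
$$\sum_k\int|E[u_k\phi'(y-Y)]|\,dy\le C\delta^4K/w=C\delta^3/L .$$

Now apply (4) to $\int_{-\infty}^{y-Y}\phi$. Taylor's formula gives
$$E[D\phi(y-Y)]=\tfrac12\sigma^2p_0'(y)+\tfrac12\sum_km_k^2E[u_k\phi'(y-Y)]+\text{remainder},$$
where the remainder has $L^1$ norm at most $CK/w^2\le C\delta^3/L$. Put $q_1(y)=E[(1-D/s)\phi(y-Y)]\ge0$. Since $s\ge c/L$, we obtain
$$\|q_1-(p_0-\ell p_0')\|_1\le C\delta^3. \tag{7}$$

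*Step 3: comparison with the programme.* By (1), $E_y\sum_ke_k(u_k)\le sq_1(y)/p_0(y)$. Apply Lemma 2 with $v=c_0/L$, for which $\bar e(v)\le s$, and then apply Lemma 1(a). With $q_0=q_1+C\alpha p_0$, this gives
$$\Phi\Big(y,\frac{sq_0(y)}{p_0(y)}\Big)\le E_y\sum_kf_k(X_k)+C\alpha(y)B+CE_y|y-Y| .$$
Integrating against $p_0$ and using (6), we get $I(p_0,q_0)\le V+C\delta B$.

The operator $\mathcal R$ is an $L^1$ contraction, so (6) and (7) give $\|\mathcal Rq_0-p_0\|_1\le C\delta^3$. Lemma 3 now yields $\Gamma\le V+C\delta B$. □

## 4 A rank-based allocation policy and its performance

If the products followed their single product policies independently, their total use of resource could fluctuate by far more than $s$. We avoid this by drawing up an admissible list of production rates and handing them out in order of inventory level.

### 4.1 Construction of the policy

Choose a density $q_0$ with $I(\mathcal Rq_0,q_0)\le\Gamma+\delta B$. Apply Lemma 3 with $p_0=\mathcal Rq_0$ to obtain $p$, $\bar D$ and $\boldsymbol\nu(\cdot)$.

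For $X\sim\nu_j(y,\cdot)$, let $\tilde u=\mu_j\{\nu_j(y,X+1)/\nu_j(y,X)-1\}$. Let $H_j(y,t)$ be the integral over $[0,t]$ of the nonincreasing quantile function of $\tilde u$. It is concave in $t$ and vanishes at $t=0$ and $t=1$.

With $\bar m=\sum_jn_jm_j$, define the target means
$$M_j(y)=\sum_xx\,\nu_j(y,x)+\frac{y-\mathcal M(\boldsymbol\nu(y))}{\bar m}.$$
Put $\tau=\delta^2/2$, $\zeta=1/(L\sqrt K)$ and $v=c_1\delta^4/L$. By Lemmas 1(b) and 3(i), we can choose $c_1$ so that $\bar e(2v)\le s-\bar D(y)$ for all $y$.

The *rank policy* acts as follows in each state.

**Step 1** Compute $Y$, the mean level $\bar X_j$ of each type, and the errors $Z_j=\bar X_j-M_j(Y)$.

**Step 2** Set $d_j=\bar D(Y)/\bar m-\zeta Z_j/\|\mathbf Z\|$. The norm is Euclidean, and the last term is omitted when $\mathbf Z=\mathbf 0$.

**Step 3** Rank the type $j$ products in increasing order of inventory, breaking ties by label. Give the product of rank $i$ the production rate $\mu_j+u$, where
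$$u=(1-\tau)n_j\Big\{H_j\Big(Y,\frac i{n_j}\Big)-H_j\Big(Y,\frac{i-1}{n_j}\Big)\Big\}+\tau v\,\frac{n_j+1-2i}{n_j}+d_j. \tag{8}$$

**Step 4** Leave any remaining resource idle.

The policy is admissible. Indeed, $\bar D=O^*(1/L)$, so $|d_j|\le2\zeta\le\tau v$. The first two terms of (8) sum to zero within each type, and $\sum_jn_jm_jZ_j=0$. Hence $D=\bar D(Y)$. Each $u$ is a convex combination of a block average of quantiles of $\tilde u$ and a number in $[-2v,2v]$. Jensen's inequality therefore gives
$$\sum_ke_k(u_k)\le(1-\tau)\mathcal E(\boldsymbol\nu(Y))+\tau\bar e(2v)\le s-\bar D(Y),$$
which is (1).

### 4.2 The cost of the policy

Under the rank policy, the total jump rate is at most $CK$ and each product's rate is $O^*(1)$. We use two elementary facts.

First, suppose that $g$ is bounded below and of polynomial growth, and that $\mathcal Lg\le z-\psi$ for a constant $z$. Then $\langle\psi\rangle\le z$ by Dynkin's formula.

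Second, call a function $\chi$ *slow* if $\chi'=O^*(L/B)$ and $\chi''=O^*(L/B^2)$. For such a function, Taylor's formula gives
$$\text{jumps of }\chi(Y)=O^*(1/K),\qquad\mathcal L\chi(Y)=O^*(1/B). \tag{9}$$
By Lemma 3(iii), each $M_j$ is slow.

Write $\mathrm{Var}_j$ for the empirical variance of the type $j$ inventory levels.

**Lemma 4** *Fix a constant $C_2\ge1$ and let $\Theta(y)=\mathcal F(\boldsymbol\nu(y))+C_2|y-\mathcal M(\boldsymbol\nu(y))|$. Then*
$$\langle\Theta(Y)\rangle\le\Gamma+C\delta B,\qquad\langle\|\mathbf Z\|\rangle=O^*(L/\sqrt K),\qquad\langle\mathrm{Var}_j\rangle=O^*(L^2).$$

*Proof* By Lemma 3, $\bar\Theta=\int p\Theta\le\Gamma+C\delta B$. Also $\Theta$ has Lipschitz constant $O^*(1)$, and $c|y|\le\Theta(y)=O^*(B+|y|)$. Define $g$ by
$$g'(y)=\frac2{\sigma^2p(y)}\int_y^\infty(\Theta-\bar\Theta)p=-\frac2{\sigma^2p(y)}\int_{-\infty}^y(\Theta-\bar\Theta)p .$$
Then $\frac12\sigma^2g''+\bar Dg'=\bar\Theta-\Theta$. Since $g'(y)$ has the sign of $y$ for large $|y|$, the function $g$ is bounded below.

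The comparison of $p$ with $\phi_A$ bounds $g'$, and the differential equation then bounds the next two derivatives. Almost everywhere,
$$g^{(i)}(y)=O^*\big(B^{2-i}(B+|y|)/K\big),\qquad i=1,2,3 .$$
The workload has drift $\bar D(Y)$ and variance rate $\sigma^2+\sum_jn_jm_j^2d_j$. Hence
$$\mathcal Lg(Y)=\bar\Theta-\Theta(Y)+O^*(K^{-1/2})(B+|Y|)\le\bar\Theta+\delta B-(1-\delta)\Theta(Y).$$
This proves the first claim.

By (9), $\mathcal LZ_j=-\zeta Z_j/\|\mathbf Z\|+O^*(1/B)$, and the jumps of $Z_j$ are $O^*(1/K)$. Since $1/B=\zeta K^{-1/2}$, we get
$$\mathcal L\|\mathbf Z\|^2\le-\zeta\|\mathbf Z\|+O^*(1/K).$$
This proves the second claim.

For the third, fix a type and drop $j$. Put $z_k=X_k-\bar X$, $\psi_k=z_k|z_k|$ and $g=n^{-1}\sum_k|z_k|^3$. Taylor's formula gives
$$\mathcal Lg=\frac3n\sum_k(u_k-d)\psi_k+O^*(1+\sqrt{\mathrm{Var}}).$$
The first term of (8) has mean zero and is nonincreasing in rank, while $\psi_k$ is nondecreasing in rank. Its contribution is therefore nonpositive. The second term contributes
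$$-\frac{3\tau v}{n^2}\sum_{k<l}|\psi_k-\psi_l|\le-\frac32\tau v\,\mathrm{Var},$$
because $|\psi_k-\psi_l|\ge(X_k-X_l)^2/2$. Thus $\mathcal Lg\le-\tau v\,\mathrm{Var}+O^*(L)$, and the claim follows. □

It remains to control the distribution of stock within a type. Fix a type and drop $j$. Let $X\sim\nu(y,\cdot)$, let $U$ be an independent uniform variable on $(0,1)$, and define the dilated variable
$$X^*=\Big\lceil\frac{X-U}{1-\delta}\Big\rceil .$$
We write $E^*$ for expectation over $(X,U)$, with $y=Y$ unless stated otherwise. Since $X=\lceil X-U\rceil$ and $E^*\lceil z-U\rceil=z$ for every real $z$,
$$E^*|X^*-X|\le2\delta(1+E^*|X|). \tag{10}$$
For $i\in\mathbb Z$ put
$$P_i=\frac1n\sum_k(i-X_k)^+,\qquad \Delta_i=P_i-E^*(i-X^*)^+ .$$

**Lemma 5** *We have $\big\langle\Delta_0-|\bar X-E^*X^*|\big\rangle\le C\delta L$.*

*Proof* Suppress $y$ and let $\Lambda(t)=\mu t+(1-\tau)H(t)$. By Lemma 3(iv), the slopes of $\Lambda$ lie in $[\mu\rho,\mu/\rho]$.

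*Step 1: a comparison profile.* Let $G$ be the distribution function of $X-U$. It interpolates that of $X$ linearly. For integer $x$,
$$\mu\{G(x+1)-G(x)\}=E^*[\tilde u\,\mathbf 1\{X\le x\}]\le H(G(x)).$$
By concavity of $H$, the inequality between the outer terms extends to real $x$.

On any unit interval, $G$ has at most two slopes, whose ratio lies in $[\rho,1/\rho]$. Since $\delta\rho\ge\tau$, it follows that
$$G(x+1-\delta)-G(x)\le(1-\tau)\{G(x+1)-G(x)\}.$$
The distribution function of $X^*$ is $G_i^*=G((1-\delta)i)$. Taking $x=(1-\delta)(i-1)$, we obtain
$$\mu G_i^*\le\Lambda(G_{i-1}^*). \tag{11}$$

*Step 2: the drift of $\Delta_i$.* Let $F_i$ be the fraction of products with level at most $i$, and let $T_i=F_{i-1}(1-F_{i-1})$. Summing (8) over the products with level below $i$ gives
$$\mathcal LP_i=\mu F_i-\Lambda(F_{i-1})-\tau vT_i-dF_{i-1}.$$
By Lemma 3(iii) and $\sum_x\nu(y,x)=1$, the function $y\mapsto E^*(i-X^*)^+$ is slow, uniformly in $i$. Also $\Delta_{i+1}-\Delta_i=F_i-G_i^*$. Hence (9) and (11) yield
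$$\mathcal L\Delta_i\le\mu(\Delta_{i+1}-\Delta_i)-\gamma_i(\Delta_i-\Delta_{i-1})-\tau vT_i+O^*(\zeta), \tag{12}$$
where $\gamma_i\in[\mu\rho,\mu/\rho]$ is a chord slope of $\Lambda$. The jumps of $\Delta_i$ are $O^*(1/K)$, uniformly in $i$.

*Step 3: a smoothed maximum.* Let $\omega_i\propto e^{-|i|/L}$ be a probability law, let $\beta=\sqrt K/L$, and put
$$\Psi=\beta^{-1}\log\sum_i\omega_ie^{\beta\Delta_i},\qquad \pi_i=\omega_ie^{\beta(\Delta_i-\Psi)} .$$
The function $\Psi$ has linear growth. It is bounded below, because $\Psi\ge\sum_i\omega_i\Delta_i\ge-O^*(L)$. Hoeffding's lemma, applied to each jump, gives
$$\mathcal L\Psi\le\sum_i\pi_i\mathcal L\Delta_i+O^*(\beta/K).$$

Put $t_i=\beta(\Delta_i-\Delta_{i-1})$ and $\gamma_i'=\gamma_i\omega_i/\omega_{i-1}$. After a shift of index, the first two terms of (12) contribute
$$\beta^{-1}\sum_i\pi_{i-1}\,t_i(\mu-\gamma_i'e^{t_i}).$$
The quantity $t(\mu-\gamma_i'e^t)$ is positive only for $t$ between $0$ and $\log(\mu/\gamma_i')$. It is then at most $|\log(\mu/\gamma_i')|\,|\mu-\gamma_i'|=O^*(L^{-2})$. Since $1/(\beta L^2)=\beta/K=\zeta$, we conclude that
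$$\mathcal L\Psi\le-\tau v\sum_i\pi_iT_i+O^*(\zeta),\qquad\text{and so}\qquad\Big\langle\sum_i\pi_iT_i\Big\rangle=O^*(K^{-1/2}). \tag{13}$$

*Step 4: conclusion.* By the Cauchy–Schwarz inequality,
$$n^{-2}\sum_{k,l:\ X_k<i\le X_l}(X_l-X_k)\le\sqrt{T_i\,\mathrm{Var}} .$$
If $F_{i-1}\le1/2$, the left side is at least $P_i/2$, and $\Delta_i\le P_i$. Otherwise it is at least half of $n^{-1}\sum_l(X_l-i)^+=P_i-i+\bar X$, and $\Delta_i\le P_i-i+E^*X^*$. In both cases
$$\Delta_i\le|\bar X-E^*X^*|+2\sqrt{T_i\,\mathrm{Var}} .$$

Nonnegativity of the relative entropy of $\pi$ with respect to $\omega$ gives $\Psi\le\sum_i\pi_i\Delta_i$. Further, $\Delta_i$ is 1-Lipschitz in $i$, and $\omega$ gives mass at least $c\delta$ to $[-\delta L,\delta L]$. Hence $\Delta_0\le\Psi+\delta L+\beta^{-1}\log(C/\delta)$. Combining these facts,
$$\Delta_0-|\bar X-E^*X^*|\le2\Big(\mathrm{Var}\sum_i\pi_iT_i\Big)^{1/2}+C\delta L .$$
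By Cauchy–Schwarz, Lemma 4 and (13), the first term on the right has average $O^*(LK^{-1/4})$. □

*Proof of Theorem 1* Within a type,
$$\frac1n\sum_kf(X_k)=h\bar X+(h+b)P_0=E^*f(X^*)+h(\bar X-E^*X^*)+(h+b)\Delta_0 .$$
By the definition of $M_j$,
$$|\bar X-E^*X^*|\le\|\mathbf Z\|+|Y-\mathcal M(\boldsymbol\nu(Y))|/\bar m+E^*|X^*-X| .$$
Sum over the types and use (10) and Lemma 5. For a suitable $C_2$ in the definition of $\Theta$, we get
$$V^{\rm rank}\le(1+C\delta)\langle\Theta(Y)\rangle+CK\langle\|\mathbf Z\|\rangle+C\delta B .$$
Lemma 4 bounds this by $\Gamma+C\delta B$. Proposition 2 supplies the lower bound, and $B\asymp K+\Gamma$ by Lemma 1(c). □

## 5 The classical approximations and the critical range of loads

### 5.1 When is each approximation correct?

**Corollary 1** *Assume (DR) and let $K\to\infty$, with $s$ otherwise varying arbitrarily. Then $V^{\rm opt}\asymp V^*+\ell$, and*
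$$V^{\rm opt}/V^*\to1\iff\ell/V^*\to0,\qquad V^{\rm opt}/V^{\rm B}\to1\iff\ell/V^*\to\infty .$$

*Proof* By Theorem 1 and Lemma 1, $V^{\rm opt}/\Gamma\to1$ and $B_0\asymp V^*$. The order of magnitude and both sufficiency claims follow from Lemma 1(c).

For the first necessity claim, let $-W$ be a subgradient of $V^*(\cdot)$ at $s$. Lemma 1(b) gives $0\le Ws\le2V^*(s/2)\le CB_0$. Therefore
$$\Phi(y,\varepsilon)+W(\varepsilon-s)\ge\max\{V^*,f_0(y)-Ws\}\ge V^*+(f_0(y)-CB_0)^+ .$$
Put $\varepsilon=sq/p$ and integrate against $p=\mathcal Rq$. This gives
$$\Gamma\ge V^*+\inf_zE(f_0(z-\xi)-CB_0)^+\ge V^*+c\,\ell\,e^{-CB_0/\ell}.$$
Hence $\Gamma/V^*\to1$ forces $\ell/V^*\to0$.

For the second, suppose that along a subsequence $V^*\ge c\ell$ and there are densities $q$ with $I(p,q)/V^{\rm B}\to1$, where $p=\mathcal Rq$. Let $Z$ have density $q$. The convex function $z\mapsto Ef_0(z-\xi/\ell)$ has the unique minimiser $\log(1+b_0/h_0)>0$. Since $I(p,q)\ge Ef_0(Z-\xi)$, the variable $Z/\ell$ converges to this point in probability.

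Choose a constant $c_3$ so that $f_0\le V^*/2$ on $[-c_3\ell,0]$. The $q$-mass of this interval tends to zero, while its $p$-mass stays bounded away from zero. So the part of it on which $q\le p$ also has $p$-mass bounded away from zero. On that part, $\Phi(y,sq/p)\ge V^*\ge f_0(y)+c\ell$. Thus $I(p,q)\ge V^{\rm B}+c\ell$, a contradiction. □

**Example 1** Let $s\le K$ and assume (DR). By (3) and Lemma 1, $V^*\asymp K/v_s$, where $v_s$ is the largest $v\le v_0$ with $\bar e(v)\le s$.

Suppose that each $r_j$ has a continuous positive second derivative near $\mu_j$. Then $V^*\asymp K^{3/2}s^{-1/2}$, a square root law of the kind found by Berry and Gallager [3]. The Lagrangian bound is asymptotically exact if and only if $sK\to\infty$, and the Brownian value if and only if $sK\to0$.

If instead each $r_j$ is affine near $\mu_j$, then $V^*\asymp K$. The two conditions become $s\to\infty$ and $s\to0$. In terms of the spare fraction of capacity $s/S$, the critical range is of order $K^{-2}$ in the first case and $K^{-1}$ in the second.

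### 5.2 An explicit formula for integer resource levels

Suppose that each $\lambda_j$ is linear between consecutive integers. Suppose also that $\mu_j$ is interior to a bounded maximal interval $[\lambda_j^-,\lambda_j^+]$ on which $r_j$ is affine. For the strictly concave production rates of [8], this says only that $\mu_j$ is none of $\lambda_j(1),\lambda_j(2),\dots$.

Let $N_j$ be the stationary inventory level under rate $\lambda_j^+$ in negative states and $\lambda_j^-$ elsewhere. Define
$$\Phi_0(y)=\min\Big\{\sum_jn_jEf_j(x_j+N_j):\ \mathbf x\in\mathbb R^J,\ \sum_jn_jm_j(x_j+EN_j)=y\Big\}.$$

**Corollary 2** *Under these assumptions, as $K\to\infty$ and uniformly in $s$,*
$$V^{\rm opt}=\begin{cases}\{1+O(K^{-\theta})\}\min_zE\,\Phi_0(z-\xi),&0<s\le\sqrt K,\\[2pt] V^*+O(K^{1-\theta}),&s\ge\sqrt K.\end{cases}$$

*Proof* We first show that $\Phi(y,0)=\Phi_0(y)$. Fix a type. A law $\nu$ has zero excess precisely when its rates lie in $[\lambda^-,\lambda^+]$. Its distribution function then satisfies
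$$\mu G_i\le\min\{\lambda^+G_{i-1},\ \mu-\lambda^-(1-G_{i-1})\}. \tag{14}$$
Let $\nu^*$ be a mixture of the laws of $z+N$ and $z+1+N$, with $z$ an integer, which has the same mean as $\nu$. It has zero excess, with rate $\lambda^+$ below $z$ and $\lambda^-$ above $z$. Its distribution function $G^*$ therefore satisfies (14) with equality.

The right side of (14) is nondecreasing in $G_{i-1}$. So $G_{i-1}\le G^*_{i-1}$ implies $G_i\le G_i^*$. Thus $G-G^*$ changes sign at most once, from positive to negative, and it sums to zero because the means agree. It follows that $\sum_{i<0}G_i\ge\sum_{i<0}G_i^*$. These sums are the mean backorders, so $\nu^*$ costs no more than $\nu$. As $f$ is affine between integers, the cost of $\nu^*$ is $Ef(x+N)$, where $x$ is its mean shift. This proves the identity.

Write $\Gamma_0=\min_zE\Phi_0(z-\xi)$. We have $\Gamma_0\ge cK$, since the $N_j$ are non-degenerate. Concentrating $q$ near a point gives $\Gamma\le\Gamma_0$.

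Conversely, take laws feasible for $\Phi(y,\varepsilon)$ and clip their rates to $[\lambda_j^-,\lambda_j^+]$. The excess $e_j(u)$ is at least a constant multiple of the distance from $\mu_j+u$ to that interval. Clipping therefore creates flux of absolute sum at most $C\varepsilon/K$. Apply Lemma 2 with $R=\lceil K^{1/4}\rceil$ and a constant $v$ for which $\bar e(v)=0$. We obtain
$$\Phi_0(y)\le(1+C/R)\Phi(y,\varepsilon)+CR\varepsilon .$$
Integration gives $\Gamma_0\le(1+C/R)\Gamma+CRs$. With Theorem 1, this settles the case $s\le\sqrt K$.

If $s\ge\sqrt K$, then $\ell\le C\sqrt K$ and $B\le CK$. Lemma 1(c) gives $\Gamma=V^*+O(K^{3/4})$, and Theorem 1 applies again. □

**Example 2** Take $K$ identical products with demand rate $\mu<1$, served by $S$ machines of unit rate. At most one machine may work on a product, so $\lambda(a)=\min(a,1)$ and $s=S-K\mu$. Here $P(N=-i)=(1-\mu)\mu^i$ for $i\ge0$. Let $\xi'$ be exponential with mean $\mu/s$, independent of $N$. For $0<s\le\sqrt K$,
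$$\frac{V^{\rm opt}}K\sim\min_zEf(z+N-\xi'),$$
whereas
$$\frac{V^*}K=\min_zEf(z+N),\qquad\frac{V^{\rm B}}K=\min_zEf(z-\xi').$$
The optimal cost is that of a newsvendor who faces two independent shortfalls, one belonging to the product and one common to the facility. Each classical approximation retains only one of them.

## Appendix A: On the smoothing of solutions to the workload programme

*Proof of Lemma 3* We first choose laws $\boldsymbol\nu^0(y)$, for almost every $y$ with $p_0(y)>0$, such that
$$\mathcal M=y,\qquad\mathcal E\le sq_0/p_0,\qquad\mathcal F\le\Phi(y,sq_0/p_0)+\delta B .$$
They may be taken measurable in $y$, since a Borel subset of a product of Borel spaces admits a universally measurable selection (the Jankov–von Neumann theorem [4]).

*Step 1: truncation.* We have $\int p_0f_0\le CB$. Hence $\mathcal Rq_0$ has mass at most $C\delta$ outside $[-B/(2\delta),B/(2\delta)]$. We can therefore choose $A\in[B/\delta,2B/\delta]$ with $\mathcal Rq_0(-A)\le C\delta^2/B$. Since $P(\xi\le A/2)\ge1/2$, the mass of $q_0$ outside $[-A,A]$ is also at most $C\delta$. Put
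$$q_1=q_0\mathbf 1_{[-A,A]},\qquad p_1=\mathcal Rq_1,\qquad p_2=\min(p_0,p_1)\mathbf 1_{[-A,A]},\qquad p_3=p_1-p_2 .$$
Then $\int p_1=1+O(\delta)$ and $p_2\,\mathcal E(\boldsymbol\nu^0)\le sq_1$.

On $[-A,A]$ we have $p_3\le(\mathcal Rq_0-p_0)^+$, which has mass at most $C\delta^3$. To the right of $A$, $p_3=0$. For $y<-A$,
$$p_3(y)\le C\delta^2B^{-1}e^{(y+A)/\ell}\le C\delta\phi_A(y),$$
and this part has mass at most $C\delta^2$.

*Step 2: smoothing in $y$.* Let $w=\delta B$. We have $\phi_w\le(A/w)\phi_A$ and $\phi_A(y-z)\le e^{|z|/A}\phi_A(y)$. Consequently
$$\phi_w(y-z)\le C\delta^{-2}\phi_A(y)\quad(|z|\le A),\qquad\phi_w*\phi_A\le C\phi_A. \tag{A.1}$$
The function $p_4=\phi_w*p_3+\delta^2\phi_A$ therefore satisfies
$$\delta^2\phi_A\le p_4\le C\delta\phi_A,\qquad\int p_4\le C\delta^2,\qquad\int|y|\,p_4\le C\delta B. \tag{A.2}$$

Let $v=c\delta/L$. By (3) and Lemma 1(b), we may take $c$ so small that $p_4\mathcal E(\boldsymbol\nu^v)\le\frac12\delta^2s\phi_A$. Note that $\mathcal F(\boldsymbol\nu^v)+|\mathcal M(\boldsymbol\nu^v)|\le CB/\delta$. Define
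$$\tilde p=\phi_w*p_2+p_4,\qquad\tilde p\,\boldsymbol\nu=\phi_w*(p_2\boldsymbol\nu^0)+p_4\boldsymbol\nu^v,\qquad p=\tilde p\Big/\!\int\tilde p .$$
Since $\tilde p=\phi_w*p_1+\delta^2\phi_A$ and $\ell\le A/2$, convexity of $\mathcal E$ gives
$$s(\tilde p-\ell\tilde p')\ge s\,\phi_w*q_1+\tfrac12\delta^2s\phi_A\ge\tilde p\,\mathcal E(\boldsymbol\nu).$$
Also $\delta^2\phi_A\le\tilde p\le C\delta^{-2}\phi_A$. As $s-\bar D=s(p-\ell p')/p$, this proves (i).

The $p_2$ term contributes at most $I(p_0,q_0)+\delta B$ to the cost and at most $Cw$ to the workload error. By (A.2), the $p_4$ term contributes at most $C\delta B$ to each. Since $\int\tilde p=1+O(\delta)$, we obtain (ii).

The moment bound in (iii) follows from (A.1), (A.2) and $\int p_2\mathcal F(\boldsymbol\nu^0)\le CB$. The derivative bounds hold because $\tilde p$ and each $\tilde p\,\nu_j(\cdot,x)$ are positive mixtures of translates of $\phi_w$ and $\phi_A$.

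*Step 3: smoothing in $x$.* Convolve each $\nu_j(y,\cdot)$ with the law proportional to $\rho^{|x|}$. That law has mean zero and absolute first moment at most $2\delta L$. The convolution secures (iv), leaves $\mathcal M$ unchanged, does not increase $\mathcal E$, and adds at most $C\delta B$ to $\mathcal F$. It also preserves (iii).

Finally, $q=p-\ell p'$ is a probability density with $\mathcal Rq=p$. By (i), (ii) and Lemma 1(a), $\Gamma\le I(p,q)\le I(p_0,q_0)+C\delta B$. □

## Appendix B: On the existence of an optimal charge function

*Proof of Proposition 1* We work in the Banach space $\mathcal B=L^1((1+|y|)\,dy)$, which contains every density $q$ with $I(\mathcal Rq,q)<\infty$. Write $\Xi_W(z)$ for the expression in braces in (2), and let $p=\mathcal Rq$.

Integrating $p\,\Phi(y,sq/p)\ge p\,V(y,W(y))-sW(y)q$ gives $I(p,q)\ge\int q\,\Xi_W$. Hence $\Gamma\ge\operatorname{ess\,inf}\Xi_W$ for every $W$.

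For the converse, define for $d\in\mathcal B$
$$\Gamma(d)=\inf\{I(\mathcal Rq,q+d):\ q\in\mathcal B\text{ a probability density},\ q+d\ge0\}.$$
This functional is nonnegative, convex and nonincreasing, and $\Gamma(0)=\Gamma$.

If $\|d\|_{\mathcal B}\le1/2$, add a multiple of $\phi_1$ to $|d|$ to obtain a function $d_1$ of mass $1/2$. Then $q=\sum_{i\ge0}2^{-i}\mathcal R^id_1$ is a probability density, its norm is bounded independently of $d$, and $q+d\ge\mathcal Rq/2$. By Lemma 1(a), $\Gamma(\cdot)$ is bounded above near zero. It therefore has a continuous subgradient there, so that
$$\Gamma(d)\ge\Gamma-s\int Wd$$
for some $W$ of at most linear growth. Monotonicity gives $W\ge0$.

Take any density $q\in\mathcal B$ and any positive measurable function $\varepsilon(\cdot)$ with finitely many values. With $d=\varepsilon p/s-q$, we get
$$\int p\,\{\Phi(y,\varepsilon)+W\varepsilon\}-s\int Wq\ge\Gamma .$$
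Choose $\varepsilon(y)$ optimally among the first $n$ terms of an enumeration of the positive rationals, and let $n\to\infty$. Dominated convergence gives $\int q\,\Xi_W\ge\Gamma$. Since $q$ is arbitrary, $\Xi_W\ge\Gamma$ almost everywhere. □

## References

1. Atar, R.: A diffusion regime with nondegenerate slowdown. Oper. Res. **60**, 490–500 (2012)
2. Atar, R., Gurvich, I.: Scheduling parallel servers in the nondegenerate slowdown diffusion regime: asymptotic optimality results. Ann. Appl. Probab. **24**, 760–810 (2014)
3. Berry, R.A., Gallager, R.G.: Communication over fading channels with delay constraints. IEEE Trans. Inf. Theory **48**, 1135–1149 (2002)
4. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case, Chap. 7. Academic Press, New York (1978)
5. Braverman, A., Dai, J.G.: Stein's method for steady-state diffusion approximations of M/Ph/n+M systems. Ann. Appl. Probab. **27**, 550–581 (2017)
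6. Brown, D.B., Zhang, J.: Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. Oper. Res. **70**, 3015–3033 (2022)
7. Gupta, V., Walton, N.: Load balancing in the nondegenerate slowdown regime. Oper. Res. **67**, 281–294 (2019)
8. Hodge, D.J., Glazebrook, K.D.: Dynamic resource allocation in a multi-product make-to-stock production system. Queueing Syst. **67**, 333–364 (2011)
9. Hodge, D.J., Glazebrook, K.D.: On the asymptotic optimality of greedy index heuristics for multi-action restless bandits. Adv. Appl. Probab. **47**, 652–667 (2015)
10. Hong, Y., Zhang, X., Xie, Q., Chen, Y., Wang, W.: Achieving an O(1/N) optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132 (2026)
11. Jourdain, B., Malrieu, F.: Propagation of chaos and Poincaré inequalities for a system of particles interacting through their cdf. Ann. Appl. Probab. **18**, 1706–1736 (2008)
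12. Niño-Mora, J.: Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues. Math. Oper. Res. **31**, 50–84 (2006)
13. Veatch, M.H., Wein, L.M.: Scheduling a make-to-stock queue: index policies and hedging points. Oper. Res. **44**, 634–647 (1996)
14. Verloop, I.M.: Asymptotically optimal priority policies for indexable and nonindexable restless bandits. Ann. Appl. Probab. **26**, 1947–1995 (2016)
15. Weber, R.R., Weiss, G.: On an index policy for restless bandits. J. Appl. Probab. **27**, 637–648 (1990)
16. Wein, L.M.: Dynamic scheduling of a multiclass make-to-stock queue. Oper. Res. **40**, 724–735 (1992)
17. Whittle, P.: Restless bandits: activity allocation in a changing world. J. Appl. Probab. **25A**, 287–298 (1988)
18. Zhang, X., Hong, Y., Wang, W.: Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. In: Advances in Neural Information Processing Systems (2025)
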